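# Online large-margin learning in hyperbolic and higher-rank spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hyperbolic ball of radius $R$ holds exponentially many well-separated points. This capacity motivates the use of hyperbolic spaces, their products and other symmetric spaces for hierarchical data. We ask what it costs a classifier, by studying online learning of two classes whose geodesic convex hulls are separated by a fixed margin. In the product of one hyperbolic space with any Euclidean space, the optimal number of mistakes is $\Theta(\log R)$. In the product of two hyperbolic planes, every learner can be forced to make $\Omega(R/\log R)$ mistakes, nearly matching a generic $O(R)$ upper bound. These results determine the optimal growth, up to one logarithmic factor, in all symmetric spaces of nonpositive curvature except four spaces of type $A_2$ and their products with Euclidean spaces.

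## 1 Introduction

Trees embed in the hyperbolic plane with distortion arbitrarily close to one [Sarkar, 2011]. Data with several hierarchies, or with additional real-valued features, are often represented in richer spaces. Common choices are products of hyperbolic and Euclidean spaces [Gu et al., 2019], positive definite matrices, and Siegel spaces [López et al., 2021].

Weber et al. [2020] asked whether matching the geometry to the data brings provable benefits for classification. The obstacle is that capacity should make learning harder. A ball of radius $R$ in any of these spaces supports $e^{\Theta(R)}$ essentially different classifiers, so voting over them gives $O(R)$ mistakes. In a Euclidean space of fixed dimension, the same argument gives $O(\log R)$. Which geometries provide exponential capacity at the Euclidean price?

We answer this question for classes whose convex hulls are separated by a margin. Our contributions are:

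(i) In $\mathbb H^d\times\mathbb R^k$, the optimal mistake bound is $\Theta(\log R)$. The same holds with any Hadamard manifold of pinched negative curvature in place of $\mathbb H^d$ (Theorem 3.1).

(ii) In $\mathbb H^2\times\mathbb H^2$, every learner can be forced to make $\Omega(R/\log R)$ mistakes, whatever its hypotheses or running time (Theorem 4.1).

(iii) Outside type $A_2$, a symmetric space has the first behavior if its curved part has rank at most one, and the second otherwise (Theorem 5.1).

Thus adding real-valued features to a hyperbolic space changes the mistake bound by a constant factor, while adding a second hyperbolic factor increases it exponentially.

| Space | Log-volume of a ball | Optimal number of mistakes |
|---|---|---|
| $\mathbb R^k$ (classical) | $\Theta(\log R)$ | $\Theta(\log R)$ |
| $\mathbb H^d\times\mathbb R^k$; $\mathrm{SPD}(2)$ | $\Theta(R)$ | $\Theta(\log R)$ |
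| Two or more hyperbolic factors | $\Theta(R)$ | $\Omega(R/\log R)$ and $O(R)$ |
| $\mathrm{SPD}(n)$, $n\ge4$; Siegel spaces of genus $\ge2$ | $\Theta(R)$ | $\Omega(R/\log R)$ and $O(R)$ |

*Table 1: Dependence on the radius, for a fixed space and margin. $\mathrm{SPD}(n)$ denotes the positive definite matrices with the affine-invariant metric.*

**Related work.** Cho et al. [2019] introduced hyperbolic support vector machines. Weber et al. [2020], Tabaghi et al. [2021] and Chien et al. [2021] analyze perceptrons in hyperbolic and product spaces. Their guarantees involve ambient norms, or the distance to the boundary of the Poincaré ball, and these scale exponentially with $R$. Their margin assumptions differ from ours (Remark 2.2), although Chien et al. already use the convex hulls of the classes to choose a reference point. The logarithmic Euclidean bound is classical [Maass and Turán, 1994].

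Recent work studies batch learning with margins in metric spaces [Ashlagi et al., 2026], with distance balls [Bhusal et al., 2026], and on embedded trees [Rawal and Vishwanath, 2026]. For geodesically convex optimization, lower bounds nearly linear in $R$ hold already in $\mathbb H^2$ [Hamilton and Moitra, 2021; Criscitiello and Boumal, 2022]. Those bounds exploit volume growth. By (i), volume growth alone cannot explain (ii).

Our upper bound uses Weighted Majority [Littlestone and Warmuth, 1994]. Our lower bound glues approximately convex functions by a device adapted from Richberg [1968].

## 2 Background and notation

### 2.1 Spaces of nonpositive curvature

Throughout, $X$ is a *Hadamard manifold*: it is complete, simply connected and has nonpositive sectional curvature. We also assume that its curvature is bounded below. We fix a base point $o$, write $[x,x']$ for a geodesic segment, and write $\mathcal B(x,t)$ for a closed ball.

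Balls, distances to convex sets, and distances between constant-speed geodesics are convex. Along unit-speed geodesics, $d(x,\cdot)^2$ has second derivative at least $2$. A constant-speed geodesic in a product has constant speed in each factor. See Bridson and Haefliger [1999].

A symmetric Hadamard manifold splits as $Y\times\mathbb R^k$, where $Y$ is a point or a symmetric space of noncompact type. The *rank* of $Y$ is the largest dimension of a totally geodesic Euclidean subspace. A product of $j$ hyperbolic spaces has rank $j$.

### 2.2 Large-margin classification

**Definition 2.1.** A finite sequence of points with labels in $\{\pm1\}$ has *hull margin* $\gamma$ if $d(A,B)\ge2\gamma$, where $A$ and $B$ are the closed convex hulls of its positive and negative points. The condition is vacuous if a class is empty.

In Euclidean space this is the usual margin [Bennett and Bredensteiner, 2000]. It remains meaningful in spaces with few or no totally geodesic hyperplanes.

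**Remark 2.2.** In $\mathbb H^d$, hull margin $\gamma$ implies the margin condition of Weber et al.: the bisector of a closest pair of points of $A$ and $B$ has distance at least $\gamma$ from the data. Their weaker condition cannot give a logarithmic bound. In the upper half-plane, $e^{\Theta(R)}$ points of $2\sinh(\gamma)\mathbb Z+i$ lie in $\mathcal B(i,R)$. Vertical geodesics realize every threshold on these points with margin $\gamma$, so binary search forces $\Omega(R)$ mistakes.

### 2.3 Online learning

In each round the learner sees a point, predicts its label, and is told the true label [Littlestone, 1988]. Let $M_X(R,\gamma)$ be the least worst-case number of mistakes of a deterministic learner, over finite sequences in $\mathcal B(o,R)$ with hull margin $\gamma$. The learner knows $X$, $R$ and $\gamma$.

Asymptotic notation refers to $R\to\infty$. Constants may depend on $X$ and $\gamma$ unless they are called absolute.

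**Proposition 2.3.** *If $\dim X\ge1$, then $M_X(R,\gamma)=\Omega(\log R)$ and $M_X(R,\gamma)=O(R)$.*

The standard proof is in Appendix A.

## 3 Learning with one negatively curved factor

**Theorem 3.1.** *Let $Y$ be a Hadamard manifold with sectional curvature in $[-\kappa^2,-1]$, and let $X=Y\times\mathbb R^k$. For every $\gamma>0$, we have $M_X(R,\gamma)=\Theta(\log R)$.*

The difficulty comes from the Euclidean factor. It allows the two hulls to run nearly parallel for a long distance, so early examples need not reveal where they are closest. That location has exponentially many possible values.

We design a learner that reads $O(\log R)$ bits of *advice*, which may depend on the entire sequence, and makes $O(\log R)$ mistakes. Weighted Majority over all advice strings then removes the advice.

### 3.1 A separator with a hidden geodesic

We may assume that $\gamma\le1$ and that both classes occur. Write points as $x=(v,z)\in Y\times\mathbb R^k$, with base point $(o,0)$. Let $m=(p,z_0)$ be the midpoint of a shortest segment from $A$ to $B$. Let $m_+$ and $m_-$ be the points of this segment at distance $\gamma$ from $m$, toward $A$ and $B$ respectively.

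Let $\sigma:[0,U]\to Y$ be the unit-speed geodesic from $o$ to $p$. Using the Gromov product
$$(v|w)_o=\tfrac12\big(d(o,v)+d(o,w)-d(v,w)\big),$$
put
$$r(v)=d(o,v),\qquad u(v)=(v|p)_o .$$
Roughly, $[o,v]$ follows $\sigma$ until time $u(v)$. The learner can compute $r$, but does not know $u$. Set
$$\varepsilon=\gamma/200,\qquad \beta=1+\log(1/\varepsilon),\qquad \Lambda=\log(4R/\varepsilon).$$

**Lemma 3.2.** *Suppose $U>\Lambda$. After possibly exchanging the labels, there are $\theta\in[0,1]$ and an affine function $L$ on $\mathbb R^k$ such that*
$$H(v,z)=\theta\,\big(2u(v)-r(v)\big)+L(z)$$
*is at least $\gamma/2$ on $A\cap\{u\le U-\Lambda\}$ and at most $-\gamma/2$ on $B\cap\{u\le U-\Lambda\}$. Moreover, $H$ is $3$-Lipschitz, $|L(0)|\le3R$, and $(\theta,L)$ can be described with $O(\log R)$ bits.*

### 3.2 The algorithm

**Algorithm 1 (learning with advice).** If $U\le\Lambda+6\beta$, read approximations to $m_\pm$ and always predict by the nearer one. Otherwise read $\theta$ and $L$, and set $s=0$, $\ell=1$. Initially, and whenever $s$ changes, read a point $q$ within $\varepsilon$ of $\sigma(s+3\beta)$.

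On input $(v,z)$, compute $\hat u=(v|q)_o$. Predict $+1$ exactly when the following score is positive.

| Case | Condition | Score |
|---|---|---|
| behind | $\hat u\le s+\beta+1$ | $\theta(2\hat u-r(v))+L(z)$ |
| near | not behind, and $r(v)\le s+2\ell$ | $\theta r(v)+L(z)$ |
| far | otherwise | $\theta s+L(z)$ |

After a mistake, perform the first applicable update.

- **(T)** If $u(v)>U-\Lambda-6\beta$, read approximations to $m_\pm$ and predict by the nearer one from now on.
- **(P)** If the point is positive, set $s\gets s+\ell$ and then $\ell\gets2\ell$.
- **(J)** If the point is far, or this is the first or second mistake on a negative point, set $s\gets\lceil u(v)+\beta\rceil$ and $\ell\gets1$.
- **(N)** Otherwise set $\ell\gets\ell/2$.

The analysis treats the classes asymmetrically. A mistake on a positive point reveals a further stretch of $\sigma$. Convexity of $B$ allows only one non-terminal mistake on a far negative point. Each (N) update lets us move a point along the flat $\sigma\times\mathbb R^k$, staying close to $B$, so that $|H|$ shrinks by a constant factor. The margin limits how often this can happen. Appendix B gives the proof.

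## 4 Learning with two hyperbolic factors

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $R\ge2$ and $\gamma>0$,*
$$M_{\mathbb H^2\times\mathbb H^2}(R,\gamma)\ \ge\ \Big\lfloor\frac{R}{C(\gamma+\log R)}\Big\rfloor .$$
*Half of this bound holds for the expected number of mistakes of a randomized learner.*

### 4.1 The adversary

We use the upper half-plane in both factors, with $o=(i,i)$.

**Algorithm 2 (adversary with parameters $\delta,T$).** Set $\xi_1=\zeta_1=0$ and $a_t=\delta(2T+1-t)$. For $t=1,\dots,T$:

1. Present $x_t=(\xi_t+i,\ \zeta_t+i)$.
2. Choose any label $y_t\in\{\pm1\}$, and put $\rho_t=1+y_t/(8T)$.
3. Set $\xi_{t+1}=\xi_t+e^{a_t}$ and $\zeta_{t+1}=\zeta_t+e^{\rho_ta_t}$.

The adversary justifies each label afterwards, through the placement of the later points. For $s<t$, the distance from $x_s$ to $x_t$ in the second factor is almost exactly $\rho_s$ times their distance in the first. Each class therefore lies on the graph of an approximate similarity, and the two classes have different ratios.

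### 4.2 Controlling the convex hulls

In a product of trees, the graph of a similarity between subtrees is convex. The hyperbolic plane has no similarities other than isometries, so here the hull must be thicker than a graph. Thin convex sets are rare in higher rank [Quint, 2005; Kleiner and Leeb, 2006], and small errors may accumulate as geodesics are added repeatedly. The main step is to show that these particular hulls stay thin.

Given distinct reals $\xi_s$, and distinct reals $\zeta_s$, indexed by a finite set $I$, define
$$b_s(v)=\log\frac{|v-\xi_s|^2}{\operatorname{Im}v},\qquad \lambda_{st}=2\log|\xi_s-\xi_t| .$$
Define $b'_s$ and $\lambda'_{st}$ in the same way from the $\zeta_s$. The functions $b_s,b_s'$ are Busemann functions, so they are convex and $1$-Lipschitz.

**Lemma 4.2.** *There is an absolute constant $C_0$ with the following property. Let $R\ge2$, $\delta\ge C_0\log R$, $\rho\in[7/8,9/8]$ and $|I|\ge2$. Suppose that the points $x_s=(\xi_s+i,\zeta_s+i)$ lie in $\mathcal B(o,R)$, and that for all $s\ne t$,*
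$$\lambda_{st},\lambda'_{st}\ge2,\qquad \operatorname{dist}(\lambda_{st},2\delta\mathbb Z)\le1,\qquad |\lambda'_{st}-\rho\lambda_{st}|\le e^{-\delta/200}.$$
*Then every point $(v,w)$ in the closed convex hull of the $x_s$ satisfies*
$$|\rho\,b_s(v)-b'_s(w)|\le\delta/20+4\qquad\text{for all }s\in I .$$

The projections of the hull are exponentially thin away from their branch points. If either $v$ or $w$ lies in a thin part, then $\max_s|\rho b_s(v)-b'_s(w)|$ is locally very close to a convex function. The spacing condition keeps different branch points far apart, which handles the remaining case. We glue these local approximations into an exactly convex barrier. Appendix C proves the lemma and the theorem.

## 5 Rank-mistake trade-off

**Theorem 5.1.** *Let $X=Y\times\mathbb R^k$ be a symmetric Hadamard manifold of positive dimension, split as in §2.1, and fix $\gamma>0$.*

1. *If $\operatorname{rank}Y\le1$, then $M_X(R,\gamma)=\Theta(\log R)$.*
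2. *If $\operatorname{rank}Y\ge2$ and the restricted root system of $Y$ is not $A_2$, then $M_X(R,\gamma)$ is $\Omega(R/\log R)$ and $O(R)$.*

The proof is in Appendix D. The excluded spaces $Y$ are $SL_3(\mathbb R)/SO(3)$ and its complex, quaternionic and octonionic analogues. In particular, the theorem covers all products of hyperbolic and Euclidean spaces, all Siegel spaces, and $\mathrm{SPD}(n)$ for $n\ne3$.

**Remark 5.2 (adversarial training).** Neighborhoods of convex sets are convex. Perturbations of size $\alpha<\gamma$ therefore leave hull margin $\gamma-\alpha$. A training loop that receives one misclassified adversarial example per round can thus finish in $O(\log R)$ rounds in case 1. In case 2, every update rule needs $\Omega(R/\log R)$ rounds in the worst case, even for $\alpha=0$.

**Remark 5.3 (batch learning).** Given $\dim X+2$ points, the barycenter map from a simplex is continuous and sends each face into the hull of its vertices. By the topological Radon theorem [Bajmóczy and Bárány, 1979], two disjoint subsets have intersecting hulls. Hence the VC dimension is at most $\dim X+1$ for every $R$. The separation in Theorem 5.1 is specific to sequential learning.

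## 6 Conclusion and future work

A single negatively curved factor provides exponential capacity with a logarithmic mistake bound, even alongside Euclidean features. Two such factors lose almost all of this advantage.

Several questions remain. The type $A_2$ case, which includes $\mathrm{SPD}(3)$, is open. A factor $\log R$ separates the bounds in higher rank. Finally, our learner runs $R^{O(1)}$ copies of Algorithm 1, with an exponent depending on the dimension and the margin. A practical version would need to remove that dependence.

## A General bounds

We use two standard facts.

**Nets.** For $0<\eta\le1$, a ball of radius $t$ has an $\eta$-net of size $\exp O(1+t+\log(1/\eta))$. Indeed, small balls have at least Euclidean volume, and the lower curvature bound makes volume growth at most exponential. We fix such nets once and for all.

**Weighted Majority** [Littlestone and Warmuth, 1994]. Given $N$ deterministic learners, there is a deterministic learner that makes at most $3(M+\log_2N)$ mistakes on every sequence on which one of them makes at most $M$.

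We always include the two constant predictors, so we may assume that both classes occur. The hulls $A,B\subset\mathcal B(o,R)$ are compact. Let $c:[0,D]\to X$ be a shortest unit-speed segment from $A$ to $B$, so that $D\ge2\gamma$. Put $m=c(D/2)$, $e=-c'(D/2)$ and $m_\pm=c(D/2\mp\gamma)$.

**Lemma A.1.** *For $x\in A$,*
$$\langle\log_mx,e\rangle\ge\gamma,\qquad d(x,m_-)-d(x,m_+)\ge\gamma^2/R .$$
*For $x\in B$, the same holds with both left-hand sides negated.*

*Proof.* Let $x\in A$ and $\varphi(t)=d(x,c(t))^2$. Since $c(0)$ is the point of $A$ nearest to $c(D)$, we have $\langle\log_{c(0)}x,c'(0)\rangle\le0$. Thus $\varphi'(0)\ge0$, and $\varphi''\ge2$ gives $\varphi'(t)\ge2t$.

The first claim follows from $\varphi'(D/2)=2\langle\log_mx,e\rangle$. Integration gives $d(x,m_-)^2-d(x,m_+)^2\ge4\gamma^2$. Both distances are at most $2R$, which proves the second claim. The case $x\in B$ is symmetric. ∎

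In particular, approximations to $m_\pm$ within $\gamma^2/(3R)$ classify the whole sequence correctly.

*Proof of Proposition 2.3.* Apply Weighted Majority to the $e^{O(R)}$ nearest-point classifiers given by pairs from a $\gamma^2/(3R)$-net of $\mathcal B(o,R)$. For the lower bound, place $\lfloor R/\gamma\rfloor$ points with spacing $2\gamma$ on a geodesic through $o$. Every threshold labeling has hull margin $\gamma$, and binary search forces $\Omega(\log R)$ mistakes. ∎

## B Proof of the upper bound

We use the notation of §3.

### B.1 Geometry of the curved factor

**Lemma B.1.** *Let $a,v,w\in Y$ and $g=(v|w)_a$. For $0\le t\le g$, the points at distance $t$ from $a$ on $[a,v]$ and $[a,w]$ are within $e^{t-g}$ of each other. The initial unit vectors of these segments differ by at most $2e^{-g}$.*

*Proof.* By triangle and angle comparison, it suffices to work in $\mathbb H^2$. Let the segments have lengths $l,l'$ and meet at angle $\phi$. The half-angle formula gives
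$$\sin^2\frac\phi2=\frac{\sinh(l-g)\sinh(l'-g)}{\sinh l\,\sinh l'}\le e^{-2g}.$$
The distance $d_t$ between the two points satisfies $\sinh(d_t/2)=\sinh t\,\sin(\phi/2)\le e^{t-g}/2$. ∎

**Lemma B.2.** *The following hold.*

1. *For $0\le t\le U$, we have $0\le\min(u(v),t)-(v|\sigma(t))_o\le e^{-|u(v)-t|}$.*
2. *Let $0\le\tau\le r(v)$, and suppose $\tau'=(5\tau+r(v))/6\le u(v)-\beta$. Then the point one sixth of the way from $\sigma(\tau)$ to $v$ is within $2\varepsilon$ of $\sigma(\tau')$.*
3. *If $u(v_1)+\beta\le t\le u(v_2)-\beta$, then $[v_1,v_2]$ passes within $2\varepsilon$ of $\sigma(t)$.*

*Proof.* (1) We have
$$t-(v|\sigma(t))_o=(o|v)_{\sigma(t)},\qquad u(v)-(v|\sigma(t))_o=(p|v)_{\sigma(t)}.$$
These quantities are nonnegative. They are at most the distances from $\sigma(t)$ to $[o,v]$ and $[p,v]$, respectively. If $t\le u(v)$, apply Lemma B.1 at $o$. Otherwise apply it at $p$, using $(o|v)_p=U-u(v)$.

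(2) Let $\nu$ parametrize $[o,v]$ at unit speed. By Lemma B.1, $\nu$ and $\sigma$ are within $\varepsilon$ at times $\tau$ and $\tau'$. By convexity of the metric, the point in question is within $\varepsilon$ of $\nu(\tau')$.

(3) Put $g=(v_1|v_2)_o$ and $t_0=\min(g,u(v_2))$. Two applications of Lemma B.1 show that $[o,v_1]$ is within $2$ of $\sigma$ at time $t_0$. Hence $u(v_1)\ge t_0-1$. Since $u(v_2)>u(v_1)+1$, it follows that $g=t_0\le t-\beta+1$.

The point of $[o,v_2]$ at time $t$ is within $\varepsilon$ of $\sigma(t)$. Apply Lemma B.1 at $v_2$, where $(o|v_1)_{v_2}=r(v_2)-g$. It shows that this point is also within $e^{g-t}\le\varepsilon$ of $[v_1,v_2]$. ∎

*Proof of Lemma 3.2.* Write $e=(e_Y,e_E)$, and let $\omega_v$ be the unit vector at $p$ pointing to $v$. Then
$$\langle\log_m(v,z),e\rangle=d(p,v)\langle\omega_v,e_Y\rangle+\langle z-z_0,e_E\rangle .$$
If $u(v)\le U-\Lambda$, then $(o|v)_p\ge\Lambda$, so $|\omega_v-\omega_o|\le2e^{-\Lambda}$. For points in the ball of radius $R$, replacing $\omega_v$ by $\omega_o$ therefore changes the expression by at most $4Re^{-\Lambda}=\varepsilon$.

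Since $d(p,v)=U+r(v)-2u(v)$, the result has the form of $H$, with
$$\theta=-\langle\omega_o,e_Y\rangle,\qquad L(z)=\langle z-z_0,e_E\rangle-\theta U .$$
Exchanging the labels negates $e$, so we may assume $\theta\in[0,1]$.

Round the $k+2$ coefficients to precision $\Theta(1/R)$. We can keep $\theta\in[0,1]$, $\|\nabla L\|\le2$ and $|L(0)|\le3R$ while changing $H$ by at most $\varepsilon$ on the ball. Lemma A.1 now gives the two inequalities. Finally, $2u-r=U-d(p,\cdot)$ is $1$-Lipschitz, so $H$ is $3$-Lipschitz. ∎

### B.2 Counting mistakes

Once the algorithm has read $m_\pm$ to precision $\gamma^2/(3R)$, it makes no mistakes. We therefore consider only the rounds before (T). We maintain the invariant
$$s+3\beta\le U-\Lambda,\tag{B.1}$$
which holds initially. The value of $s$ never decreases.

**Step 1: points that are behind are classified correctly.** We have $|\hat u-(v|\sigma(s+3\beta))_o|\le\varepsilon$. If $\hat u\le s+\beta+1$, Lemma B.2(1) gives
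$$\min(u(v),s+3\beta)\le s+\beta+3\le s+2\beta .$$
Thus $u(v)\le s+2\beta$, and the same lemma gives $|\hat u-u(v)|\le2\varepsilon$. The score is within $4\varepsilon$ of $H$, so the prediction is correct by (B.1) and Lemma 3.2.

A point that is not behind has $u(v)\ge\hat u-\varepsilon$. Hence every mistake satisfies
$$u(v)\ge s+\beta.\tag{B.2}$$

**Step 2: positive mistakes reveal more of $\sigma$.** At an update (P), Lemma 3.2 gives $H(v,z)>0$. Since $u\le r$, the near score is at least $H$. So the point is far, and
$$\theta s+L(z)\le0<\theta(2u(v)-r(v))+L(z).$$
It follows that
$$u(v)>\frac{s+r(v)}2>s+\ell.\tag{B.3}$$
After either (P) or (J), the new value of $s$ is therefore at most $u(v)+\beta+1$. As $u(v)\le U-\Lambda-6\beta$, the invariant (B.1) is preserved.

**Step 3: there are at most three updates (J).** It suffices to rule out two mistakes on far negative points. Suppose they occur at $(v_1,z_1)$ and later at $(v_2,z_2)$, when $s$ has the values $s_1\le s_2$. The update after the first mistake and (B.2) give
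$$u(v_1)+\beta\le s_2\le u(v_2)-\beta .$$
Both scores were positive, so $L(z_j)>-\theta s_j\ge-\theta s_2$ for $j=1,2$.

By Lemma B.2(3), the segment between the two points contains a point $(v,z)$ with $d(v,\sigma(s_2))\le2\varepsilon$. It lies in $B$ and has $u(v)\le s_2+2\varepsilon\le U-\Lambda$. But $L$ is affine, so
$$H(v,z)\ge\theta s_2+L(z)-2\varepsilon>-2\varepsilon .$$
This contradicts Lemma 3.2.

**Step 4: there are $O(\log R)$ updates (N).** After the second negative mistake, we maintain in the analysis a point
$$c=(\sigma(\tau),z_c),\qquad 0\le\tau\le s-\ell,\qquad d(c,B)\le12\varepsilon.\tag{B.4}$$
To create it, apply Lemma B.2(3) to the first two mistaken negative points, with $\tau$ equal to the value of $s$ at the second mistake. By (B.2), each (J) increases $s$ by at least $1$, and it resets $\ell$ to $1$. Each (P) preserves $s-\ell$. Thus (B.4) holds after the second negative mistake and survives these updates.

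At an update (N), caused by $x=(v,z)$, define
$$\tau'=\frac{5\tau+r(v)}6,\qquad c'=\Big(\sigma(\tau'),\frac{5z_c+z}6\Big).$$
Since $r(v)\le s+2\ell$, we have $\tau'\le s-\ell/2\le u(v)-\beta$. By convexity of $d(\cdot,B)$, the point one sixth of the way from $c$ to $x$ is within $10\varepsilon$ of $B$. By Lemma B.2(2), it is within $2\varepsilon$ of $c'$. So $c'$ satisfies (B.4) after the update.

The score of $x$ was positive. Therefore
$$H(c')=\tfrac56H(c)+\tfrac16\big(\theta r(v)+L(z)\big)>\tfrac56H(c).$$
On the other hand, (B.1), (B.4) and Lemma 3.2 always give $H(c)\le-\gamma/2+36\varepsilon\le-\gamma/4$. Initially $|H(c)|=O(R)$, so there are $O(\log R)$ updates (N).

**Step 5: there are $O(\log R)$ updates (P).** By (B.3), we always have $\ell\le2R$. The updates (J) divide the run into at most four periods, each starting with $\ell=1$. In each period, the number of doublings of $\ell$ exceeds the number of halvings by at most $\log_2(2R)$.

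### B.3 Counting advice

The parameters $\theta,L$, the choice of labels and the initial $q$ take $O(\log R)$ bits. One bit per mistake indicates whether (T) applies.

After (P), by (B.3) and Lemma B.1, the new point $\sigma(s+3\beta)$ is within $3\beta+1$ of the point of $[o,v]$ at time $s$. The learner knows the latter point, so $q$ takes $O(1)$ bits.

After (J), the integer $s$ takes $O(\log R)$ bits. It determines $u(v)$ up to $1$, so $q$ again takes $O(1)$ further bits.

At (T), the point $p$ is within $\Lambda+6\beta+1$ of $[o,v]$. We name an integer time on this segment, and then the $Y$-components of $m_\pm$ inside a ball of radius $O(\log R)$. We also name their Euclidean components. At precision $\gamma^2/(6R)$ per component, this takes $O(\log R)$ bits. The case $U\le\Lambda+6\beta$ is the same, with the ball centered at $o$.

Thus there are $R^{O(1)}$ advice strings. Each defines a deterministic learner, which predicts $+1$ if its instructions become undefined. On every admissible sequence, one of them makes $O(\log R)$ mistakes. Weighted Majority and Proposition 2.3 prove Theorem 3.1. ∎

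## C Proof of the lower bound

Here $X=\mathbb H^2\times\mathbb H^2$, and all constants are absolute.

### C.1 Ideal polygons

Let $P,P'\subset\mathbb H^2$ be the convex hulls of the ideal points $\xi_s$ and $\zeta_s$, respectively. For $s\ne t$, let $\angle_v(s,t)$ be the angle at $v$ between the rays to $\xi_s$ and $\xi_t$. Then
$$E_{st}(v):=b_s(v)+b_t(v)-\lambda_{st}=-2\log\sin\frac{\angle_v(s,t)}2\ \ge0.\tag{C.1}$$
To see this, map the half-plane to the unit disk by $a\mapsto(a-v)/(a-\bar v)$. The chord between the images of $\xi_s$ and $\xi_t$ has length
$$\frac{2\operatorname{Im}(v)\,|\xi_s-\xi_t|}{|v-\xi_s|\,|v-\xi_t|}.$$
The function $E_{st}$ is $2$-Lipschitz and vanishes on the geodesic from $\xi_s$ to $\xi_t$. Define $E'_{st}$ likewise.

**Lemma C.1.** *There is a constant $C_1$ such that the following holds for all sufficiently small $\alpha>0$. Suppose every $\lambda_{st}$ is within $2$ of $2h\mathbb Z$, where $h>0$. Then every $v\in P$ has at least one of these properties:*

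- *(central) every $b_s(v)$ is within $2\log(1/\alpha)+7$ of $h\mathbb Z$;*
- *(thin) for every $s$ there is $\bar s\ne s$ with $E_{s\bar s}\le C_1\alpha$ on $P\cap\mathcal B(v,2)$.*

*Proof.* Consider the directions from $v$ to the ideal vertices.

Suppose three of them make pairwise angles at least $\alpha$. For any $s$, two of these three, say $t$ and $t'$, make angle at least $\alpha/2$ with direction $s$. We have
$$2b_s(v)=(\lambda_{st}+\lambda_{st'}-\lambda_{tt'})+(E_{st}+E_{st'}-E_{tt'})(v).$$
The first bracket is within $6$ of $2h\mathbb Z$. By (C.1), each of the three values of $E$ lies in $[0,2\log(1/\alpha)+4]$. So $v$ is central.

Otherwise, every direction is within $\alpha$ of one of at most two chosen directions. Use the Klein model centered at $v$. Since $v\in P$, the directions do not lie in an open half-circle. Hence there are two chosen directions, at angle at least $\pi-2\alpha$. After a rotation, every vertex is within angle $3\alpha$ of $(1,0)$ or $(-1,0)$, and both cases occur. Thus $P$ lies in the horizontal strip of half-width $3\alpha$.

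Choose $\bar s$ on the side opposite to $s$. Every point of $P\cap\mathcal B(v,2)$ is within vertical Euclidean distance $6\alpha$ of the chord from $s$ to $\bar s$. The ball $\mathcal B(v,2)$ has Euclidean radius $\tanh2<1$, so the corresponding hyperbolic distance is $O(\alpha)$. Therefore $v$ is thin. ∎

### C.2 Gluing convex approximations

**Lemma C.2.** *Let $\Omega\subset K\subset X$, $F:K\to\mathbb R$ and $\eta>0$. Suppose that for every $z\in K$ within distance $1$ of a point of $\Omega$, there is a convex function $f_z$ on $X$ with $|F-f_z|\le\eta$ on $K\cap\mathcal B(z,2)$. Then there is a function $\Phi$ on $\Omega$ that is convex along every segment contained in $\Omega$ and satisfies*
$$|\Phi(x)-F(x)|\le\eta\,\big(1+30\,d(o,x)^2\big).$$

*Proof.* Define
$$\Phi(x)=\sup_{z\in K\cap\mathcal B(x,1)}\big[f_z(x)-12\eta\,d(x,z)^2\big]+30\eta\,d(o,x)^2 .$$
Every bracket is at most $F(x)+\eta$, and the bracket for $z=x$ is at least $F(x)-\eta$. This proves the estimate.

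A bracket with $1/2\le d(x,z)\le2$ is at most $F(x)-2\eta$, so it cannot affect the supremum. Consequently, for $x_0\in\Omega$ and $x\in\Omega\cap\mathcal B(x_0,1/4)$, we may take the supremum over the fixed set $K\cap\mathcal B(x_0,1)$.

The curvature of $X$ is at least $-1$. By Hessian comparison, $d(\cdot,z)^2$ has second derivative at most $4\coth2<5$ along unit-speed geodesics in $\mathcal B(z,2)$. Each bracket plus $30\eta\,d(o,\cdot)^2$ is therefore convex near $x_0$, and so is their supremum. A locally convex function on a segment is convex. ∎

### C.3 Proof of Lemma 4.2

Put $\alpha=e^{-\delta/200}$, $\eta=(2C_1+1)\alpha$ and $\mu=\delta/20$. Choose $C_0$ so large that $\delta\ge1000$, Lemma C.1 applies, and $\eta(1+30(R+1)^2)\le1$. Define
$$K=P\times P',\qquad D_s(v,w)=\rho b_s(v)-b'_s(w),\qquad \Delta=\max_s|D_s|,\qquad F=\max(\mu,\Delta).$$
The function $\Delta$ is $2$-Lipschitz. By (C.1),
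$$D_s+D_t=(\rho\lambda_{st}-\lambda'_{st})+\rho E_{st}-E'_{st}.\tag{C.2}$$

**Step 1: local approximations.** Let $z=(v,w)\in K$ satisfy $\Delta(z)<\delta/2$. We construct a convex $f_z$ within $\eta$ of $F$ on $K\cap\mathcal B(z,2)$. Apply Lemma C.1 to $P$ with $h=\delta$, and to $P'$ with $h=\rho\delta$.

*Suppose $w$ is thin.* On this neighborhood, (C.2) gives $-D_s\le D_{\bar s}+\eta$. Thus $\max_sD_s\le\Delta\le\max_sD_s+\eta$. The function
$$D_s+E'_{s\bar s}=\rho b_s+b'_{\bar s}-\lambda'_{s\bar s}$$
is convex on $X$, and lies between $D_s$ and $D_s+\eta$ on the neighborhood. Let $f_z$ be the maximum of $\mu$ and these functions.

*Suppose $v$ is thin.* Now (C.2) gives $D_s\le-D_{\bar s}+\eta$. Argue in the same way with the convex functions
$$-D_s+\rho E_{s\bar s}=b'_s+\rho b_{\bar s}-\rho\lambda_{s\bar s}.$$

*Suppose both are central.* Every $D_s(z)$ is within $(1+\rho)(\delta/100+7)\le\delta/40+15$ of a multiple of $\rho\delta$. Since $|D_s(z)|<\delta/2$ and $\rho\ge7/8$, that multiple is zero. Hence $\Delta\le\delta/40+19\le\mu$ on $\mathcal B(z,2)$, and we take $f_z=\mu$.

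Let $\Omega=\{x\in K:\Delta(x)<\delta/4\}$. Lemma C.2 provides a function $\Phi$ that is convex along segments in $\Omega$ and satisfies
$$|\Phi-F|\le1\quad\text{on }\Omega\cap\mathcal B(o,R+1).\tag{C.3}$$

**Step 2: a connected starting set.** Fix an index $*\in I$. For $s\ne*$ and $\tau\in[0,1]$, define $c_s(\tau)=(v,w)\in K$ as follows. The point $v$ lies on the geodesic from $\xi_s$ to $\xi_*$ and has $b_s(v)=\tau\lambda_{s*}$. The point $w$ lies on the geodesic from $\zeta_s$ to $\zeta_*$ and has $b'_s(w)=\tau\lambda'_{s*}$.

Then $c_s$ is a geodesic segment, and $|D_s|,|D_*|\le\alpha$ on it. For any other index $t$, one of $\angle_v(t,s)$ and $\angle_v(t,*)$ is at least $\pi/2$. By (C.1),
$$0\le b_t(v)-\max\big(\lambda_{ts}-\tau\lambda_{s*},\ \lambda_{t*}-(1-\tau)\lambda_{s*}\big)\le\log2 .$$
The same holds in the second factor. Thus $\Delta\le2$ on $c_s$.

The isometry $a\mapsto-1/(a-\xi_s)$ sends $\xi_s+i$ to $i$. It sends the first component of $c_s(0)$ to $i-1/(\xi_*-\xi_s)$. These points are within $1/2$ of each other, because $\lambda_{s*}\ge2$. The second factor is identical, so $d(c_s(0),x_s)\le1$. Likewise $d(c_s(1),x_*)\le1$.

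Let $S_0$ be the union of the segments $c_s$ and the segments joining their endpoints $c_s(1)$. This is a connected subset of $K\cap\mathcal B(o,R+1)$ on which $\Delta\le6$. Every $x_s$ is within $1$ of it. By (C.3), $\Phi\le\mu+1$ on $S_0$.

**Step 3: passing to the hull.** Let $S_{n+1}$ be the union of all segments with endpoints in $S_n$. These sets are connected and lie in the convex set $K\cap\mathcal B(o,R+1)$. We show by induction that $S_n\subset\Omega$ and $\Phi\le\mu+1$ on $S_n$.

For $x,x'\in S_n$, let $G(x,x')$ be the maximum of $\Delta$ on $[x,x']$. This function is continuous. If $G(x,x')<\delta/4$, then $\Phi$ is convex on the segment. In that case $\Phi\le\mu+1$ there, and (C.3) gives $G(x,x')\le\mu+2$.

Thus $G$ takes no value in the interval $(\mu+2,\delta/4)$. It is at most $\mu+2$ on the diagonal, and $S_n\times S_n$ is connected. Hence $G\le\mu+2$ everywhere, which completes the induction.

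The union of the $S_n$ is convex and satisfies $\Delta\le\mu+2$. Its closed $1$-neighborhood is convex, contains every $x_s$, and satisfies $\Delta\le\mu+4$. ∎

### C.4 Proof of Theorem 4.1

Take $\delta=C_0\log R+24\gamma$ and $T=\lfloor R/(8\delta)\rfloor$. We may assume $T\ge1$. Run Algorithm 2 with arbitrary labels. Write $*=T+1$, and define $x_*=(\xi_*+i,\zeta_*+i)$. This last point is never presented.

We have $a_t-a_{t+1}=\delta$ and $|\rho_ta_t-a_t|\le\delta/4$. Hence $\rho_ta_t-\rho_{t+1}a_{t+1}\ge\delta/2$. Summing geometric series gives, for $s<t\le T+1$,
$$\lambda_{st}=2a_s+O(e^{-\delta}),\qquad \lambda'_{st}=2\rho_sa_s+O(e^{-\delta/2}).\tag{C.4}$$
Also $0\le\xi_t,\zeta_t\le2e^{9\delta T/4}$, and $d(i,\xi+i)\le2\log(1+\xi)$ for $\xi\ge0$. So all the points lie in $\mathcal B(o,8\delta T)\subset\mathcal B(o,R)$.

Suppose both labels occur. By (C.4), Lemma 4.2 applies to the positive indices together with $*$, with $\rho=1+1/(8T)$. It also applies to the negative indices together with $*$, with $\rho=1-1/(8T)$.

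The set $\{v:|v-\xi_*|\ge e^{a_T}\}$ is a hyperbolic half-plane containing the first components of $x_1,\dots,x_T$. On it,
$$b_*(v)\ge\log|v-\xi_*|\ge a_T\ge\delta T .$$
Consider $\psi(v,w)=b'_*(w)-b_*(v)$. On the positive hull $A$,
$$\psi\ \ge\ \frac{b_*(v)}{8T}-\frac\delta{20}-4\ \ge\ \frac\delta8-\frac\delta{20}-4\ \ge\ \frac\delta{16}.$$
Similarly, $\psi\le-\delta/16$ on $B$. Since $\psi$ is $\sqrt2$-Lipschitz, $d(A,B)\ge\delta/12\ge2\gamma$.

Every choice of labels therefore yields a sequence with hull margin $\gamma$. Moreover, $x_t$ depends only on $y_1,\dots,y_{t-1}$. Choosing each label opposite to the prediction forces $T$ mistakes from a deterministic learner. Uniformly random labels force $T/2$ expected mistakes from any randomized learner. ∎

## D Symmetric spaces

*Proof of Theorem 5.1.* If $Y$ has rank one, its curvature is pinched negative, and Theorem 3.1 applies after rescaling. If $Y$ is a point, then $X$ is a convex subspace of $\mathbb H^2\times\mathbb R^k$ and inherits the upper bound. Proposition 2.3 supplies the lower bound in case 1 and the upper bound in case 2.

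For the remaining bound, we first find restricted roots $\alpha_1,\alpha_2$ such that $\alpha_1\pm\alpha_2$ are neither roots nor zero.

- If the root system is reducible or has rank at least three, take two nonadjacent simple roots. Their difference is not a root. Their sum is a reflection of their difference, so it is not a root either.
- The remaining systems other than $A_2$ are $B_2$, $BC_2$ and $G_2$. In each, a longest root is orthogonal to another root. Their sum and difference are longer than every root.

Let $\vartheta$ be the Cartan involution at the base point, and choose a nonzero vector $Z_j$ in the root space of $\alpha_j$. Then $Z_j$ and $\vartheta Z_j$ generate a $\vartheta$-stable copy of $\mathfrak{sl}_2(\mathbb R)$ [Knapp, 2002, Proposition 6.52]. The two copies commute by the choice of roots.

The $(-1)$-eigenspace of $\vartheta$ in their sum is a Lie triple system. It exponentiates to a complete totally geodesic submanifold through the base point [Helgason, 1978, Theorem IV.7.2]. This submanifold is a product of two planes of constant negative curvature.

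Rescaling its two factors preserves geodesics and convex hulls, and changes distances by bounded factors. Theorem 4.1 therefore gives $M_X(R,\gamma)=\Omega(R/\log R)$. ∎
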